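# The Price of the Best Iterate: Tight Tradeoffs between Queries, List Size and Confidence under Proxy Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Frei and Gu showed that on a proxy convex objective, one of the $T$ iterates of gradient descent has small proxy loss. Their guarantee does not say which one, and the proxy need not be computable. We determine how far the guarantee can be improved by an algorithm that makes $T$ gradient queries, returns $k$ candidates, and fails with probability at most $\delta$. Under each of their two assumptions, we find the minimax error up to universal constants in all parameters. For gradients bounded by $G$ and comparators of norm at most $R$, it is
$$GR\left(\frac1{\sqrt T}+\frac{\sqrt{\min\{k,\log(1/\delta)\}}}{k}\right).$$
At $\delta=0$ it is exactly $GR/\sqrt k$, so no number of extra queries shortens the list of gradient descent by even one entry. Under proxy smoothness with zero comparator loss, the error at $\delta=0$ is of order $1/\sqrt{Tk}$. We prove the same tradeoff for objectives with Lipschitz gradients. For these, a single point that is $\varepsilon$-accurate with probability $2/3$ costs $\varepsilon^{-2+o(1)}$ queries, although $O(1/\varepsilon)$ queries suffice in expectation.

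## 1 Introduction

Many guarantees for neural networks trained by gradient descent (GD) control a quantity other than the loss being differentiated. Frei and Gu [FG21] gave these arguments a common form. They call $f:\mathbb R^p\to\mathbb R$ *$(g,h)$-proxy convex* if
$$\langle\nabla f(w),w-u\rangle\ge g(w)-h(u)\qquad\text{for all }w,u .$$
For a comparator $v$ with $\|v\|\le R$, their Theorem 4.1 shows that GD from the origin with step size $\eta$ satisfies
$$\min_{t<T}g(w_t)-h(v)\le\begin{cases}GR/\sqrt T&\text{if }\|\nabla f\|\le G\text{ and }\eta=R/(G\sqrt T),\\[2pt] 2\eta L\,h(v)+R^2/(\eta T)&\text{if }\|\nabla f\|^2\le 2Lg\text{ and }\eta\le 1/(2L).\end{cases}\tag{1}$$
The condition $\|\nabla f\|^2\le2Lg$ is called *proxy smoothness*.

The number $T$ plays two roles in (1): it counts the gradient evaluations, and it counts the candidates returned. If $g$ is convex we can average the candidates, and if $g$ is computable we can test them. The framework assumes neither. In its application to a single ReLU neuron [FG21, Section 4.2; FCG20], the proxy is non-convex and is defined through the unknown risk minimizer. We therefore separate the two roles.

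**Definition 1.1 (Instances and algorithms).** An *instance* is a tuple $(f,g,h,v)$, in any dimension $p$, where $f$ is differentiable and $(g,h)$-proxy convex and $\|v\|\le R$. An *algorithm* makes $T$ adaptive, possibly randomized queries $w\mapsto(f(w),\nabla f(w))$. It then returns a nonempty list $S$ of at most $k$ arbitrary points. Its *error* is $\min_{w\in S}g(w)-h(v)$. It knows $p$ and the parameters of the class, but not $g$, $h$ or $v$.

**Definition 1.2 (Minimax error).** For a class of instances, $\mathcal E(T,k,\delta)$ is the infimum of all $\varepsilon$ for which some algorithm has $\Pr(\text{error}>\varepsilon)\le\delta$ on every instance. We write

- $\mathcal E_{\rm lip}$ for the class with $\|\nabla f\|\le G$;
- $\mathcal E_{\rm ps}$ for the class with $\|\nabla f\|^2\le2Lg$ and $h(v)\le H$, where $H\ge0$;
- $\mathcal E_{\rm sm}$ for the class with $L$-Lipschitz $\nabla f$.

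We make three contributions.

1. We determine $\mathcal E_{\rm lip}$ and $\mathcal E_{\rm ps}$ up to universal constants, and $\mathcal E_{\rm lip}$ exactly when $\delta=0$. This settles how far both parts of (1) can be improved.
2. We show that one method is optimal throughout: run projected GD, then thin its trajectory.
3. We show that the cost of a short list persists under Lipschitz gradients, and that a single output needs quadratically more queries at constant confidence than in expectation.

**Notation.** Throughout, $1\le k\le T$ and $0\le\delta\le1/2$. We put
$$\Lambda=\frac{\sqrt{\min\{k,\log(1/\delta)\}}}{k},\qquad \kappa=\delta^{-1/k}-1\ \ge\ \frac{\log(1/\delta)}k,$$
with $\Lambda=k^{-1/2}$ and $\kappa=\infty$ when $\delta=0$. Unless stated otherwise, $c$ and $C$ are positive universal constants, and $\asymp$ is equality up to such constants. The map $\Pi$ projects onto the ball of radius $R$. Algorithms are measurable and are defined on every possible transcript.

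## 2 Short Lists in Comparison to Other Optimization Goals

Define the *gap* $\Delta_v(w)=\langle\nabla f(w),w-v\rangle$. Proxy convexity gives $g(w)-h(v)\le\Delta_v(w)$. Conversely, every $f$ with bounded gradient is proxy convex for
$$g(w)=H+\Delta_v(w),\qquad h(u)=H+\|u-v\|\sup_w\|\nabla f(w)\|, \tag{2}$$
and then $g(w)-h(v)=\Delta_v(w)$. So the task is to list a point whose gap is small for one fixed but unknown $v$.

For convex minimization, where $g=h=f$, the list size is irrelevant because $f$ is observed. The classical lower bound [NY83, WS17] gives the term $GR/\sqrt T$ and has no dependence on $k$. The list size is also irrelevant under the proxy PL inequality of [FG21], since the iterate with the smallest gradient inherits their guarantee.

The closest precedents concern stationarity. A point of the ball whose gap is small for *every* $v$ is approximately stationary on the ball, so these results correspond to $k=1$ and $\delta=0$. Kornowski and Shamir [KS22, Theorem 5] show that no finite budget finds a small subgradient of a convex Lipschitz function. Carmon et al. [CDHS20] show that a small gradient of a smooth function costs $\varepsilon^{-2}$ queries.

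Large gradients alone do not imply our bounds, for two reasons. First, two nearby points with large opposite gradients form a good list for every $v$. Second, one point with a large gradient is good for a fixed $v$ if that gradient is nearly orthogonal to $w-v$. We need to control the *directions* of all gradients that an algorithm can reach.

Finally, a distribution whose expected gap is small for every $v$ solves an *expected variational inequality* [ZAT+25]. The uniform distribution on the iterates of projected GD is an example. The gap can be negative, so such a guarantee need not make a sample good with constant probability. Our results measure that difference.

## 3 Bounded Gradients and Proxy Smoothness Imply Tight Tradeoffs

We first state the minimax errors for the two classes in (1), and then describe their consequences. All proofs are in Section 5.

### 3.1 Main Result

**Theorem 3.1.**

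*(a) For bounded gradients,*
$$\mathcal E_{\rm lip}(T,k,\delta)\asymp GR\Big(\frac1{\sqrt T}+\Lambda\Big),\qquad\text{and}\qquad \mathcal E_{\rm lip}(T,k,0)=\frac{GR}{\sqrt k}.$$

*(b) For proxy smoothness, with $A=(LH+L^2R^2/T)^{1/2}$,*
$$\mathcal E_{\rm ps}(T,k,\delta)\asymp\frac{AR}{\sqrt T}+\min\Big\{AR\Lambda,\ \frac{A^2\kappa}{L}\Big\}.$$

*The lower bounds hold even when $f$ is non-negative, convex and $C^\infty$.*

The term $\Lambda$ comes from the function $y\mapsto\max_j(\bar y-y_j)$ on $\mathbb R^m$, where $\bar y$ is the mean of the coordinates. Away from the kinks, its negative gradient raises one coordinate and slightly lowers the others. Let the coordinates of the comparator sum to zero and be positive on a large random set $B$. Then a point is bad whenever its raised coordinate lies in $B$, and the size of $B$ trades the error against the probability of $k$ misses.

The proof adds two ingredients. It hides the kinks from exact oracles while keeping $f$ convex and $C^\infty$. It also adds a second block of coordinates, which takes more than $T$ queries to optimize and keeps $g$ large enough for proxy smoothness.

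### 3.2 With Bounded Gradients, Only Randomization Shortens the List

To guarantee error $\varepsilon\le GR$, the first line of (1) returns $\lceil G^2R^2/\varepsilon^2\rceil$ points. By Theorem 3.1(a), an algorithm that never fails needs exactly this many, whatever its query budget. If failure probability $\delta$ is allowed, the optimal length has order
$$\min\Big\{\frac{G^2R^2}{\varepsilon^2},\ \frac{GR}{\varepsilon}\sqrt{\log(1/\delta)}\Big\},$$
and $O(G^2R^2/\varepsilon^2)$ queries attain it. At constant confidence, the list can thus be cut to the square root of its length and no further. In particular, no single output has vanishing error with probability $2/3$.

### 3.3 With Proxy Smoothness, Queries Can Replace Candidates

At $k=T$, part (b) gives $R\sqrt{LH/T}+LR^2/T$. This is the second line of (1) with the best step size, so that rate is optimal. When $H=0$, part (b) becomes
$$\mathcal E_{\rm ps}\asymp\frac{LR^2}T\min\big\{1+\Lambda\sqrt T,\ \delta^{-1/k}\big\}.$$
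For $\delta=0$ this is $LR^2/\sqrt{Tk}$, so only the product of queries and candidates matters. For $k=1$ it is $LR^2\min\{T^{-1/2},(\delta T)^{-1}\}$, so the cost of confidence is polynomial in $1/\delta$.

When $H>0$, some error survives every query budget. At $\delta=1/3$, the error as $T\to\infty$ has order $\min\{H,R\sqrt{LH}\}/k$.

## 4 Lipschitz Gradients Do Not Remove the Tradeoff

The hard objectives in Theorem 3.1 have very large curvature near their hidden kinks. We now show that non-convex objectives of bounded curvature also make short lists expensive.

### 4.1 Main Result

**Theorem 4.1.**

*(a) For Lipschitz gradients,*
$$c\,\frac{LR^2}T\min\Big\{\sqrt{T/k},\ \delta^{-1/(2k)}\Big\}\le\mathcal E_{\rm sm}(T,k,\delta)\le C\,LR^2\Big(\frac1T+\frac\Lambda{\sqrt T}\Big).$$
*In particular, $\mathcal E_{\rm sm}\asymp LR^2/\sqrt{Tk}$ whenever $\delta\le(k/T)^k$. The lower bound holds for instances that also satisfy $\|\nabla f\|^2\le2Lg$ and $h(v)=0$.*

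*(b) For every fixed $\delta<1/2$, we have $\mathcal E_{\rm sm}(T,1,\delta)=LR^2\,T^{-1/2+o(1)}$ as $T\to\infty$.*

### 4.2 Acceleration and Confidence Amplification Both Fail

Smooth convex functions can be minimized at rate $T^{-2}$. Part (a) limits the rate for proxies to $T^{-1}$, even with randomization and a full list. Its hard proxies are $O(LR)$-Lipschitz on the ball, so the tradeoff does not rely on an irregular $g$.

The proof also shows that, for $T\ge2$, a random iterate of projected GD has expected error at most $LR^2/(T-1)$. By part (b), asking for success with probability $2/3$ halves the exponent.

## 5 Proof of the Main Results

### 5.1 Upper Bounds in Theorem 3.1

We use the Gram–Schmidt walk [BDGL18, Theorem 1.3]. Given vectors $a_1,\dots,a_n$ of norm at most one and $x^0\in[-1,1]^n$, it samples $x\in\{\pm1\}^n$ such that $Y=\sum_i(x_i-x_i^0)a_i$ satisfies $\mathbb E e^{\langle u,Y\rangle}\le e^{20\|u\|^2}$ for all $u$.

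**Lemma 5.1 (Thinning).** *Let $w_t,r_t$ be $N$ pairs of vectors with $\|w_t\|\le R$ and $\frac1N\sum_t\|r_t\|\le D$, where $D>0$. Let $\varepsilon_0\ge0$ and $\varepsilon=\varepsilon_0+200DR\Lambda$. There is a rule that selects at most $k$ indices and has the following property. For each $\|v\|\le R$ with $\frac1N\sum_t\langle r_t,w_t-v\rangle\le\varepsilon_0$, with probability at least $1-\delta$ some selected $t$ has $\langle r_t,w_t-v\rangle\le\varepsilon$.*

*Proof.* If $\varepsilon\ge2DR$, select the shortest $r_t$. Otherwise let $\pi$ be the probability vector with $\pi_t\propto\|r_t\|+D$, and put
$$z_t=\frac{\big((\langle r_t,w_t\rangle-\varepsilon)/R,\ r_t\big)}{\|r_t\|+D},\qquad \bar z=\sum_t\pi_tz_t,\qquad\theta=(R,-v).$$
Then $\|z_t\|\le2$ and $\|\theta\|\le\sqrt2R$. Since $\langle z_t,\theta\rangle=(\langle r_t,w_t-v\rangle-\varepsilon)/(\|r_t\|+D)$, we have $\langle\bar z,\theta\rangle\le-100R\Lambda$. It suffices to select indices over which $\langle z_t,\theta\rangle$ has negative sum.

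Suppose first that $\log(1/\delta)\ge k$ or $k\le800$. Then $100\Lambda>2\sqrt2/\sqrt k$. The mean of $k$ independent samples of $z_t$ from $\pi$ has expected squared distance at most $4/k$ from $\bar z$. So some $k$ indices, allowing repetition, have mean within $2/\sqrt k$ of $\bar z$. These indices work for every admissible $v$.

Now suppose that $\log(1/\delta)<k$ and $k>800$. Run the walk on $k$ copies of each vector $(z_t,1)/\sqrt5$, with starting value $\pi_t-1$, and select the copies that receive $+1$. Then
$$Z=\sum_{\rm selected}(z_t,1)-\tfrac k2(\bar z,1)=\tfrac{\sqrt5}2Y,\qquad\text{so}\qquad\Pr\big(\langle u,Z\rangle>s\|u\|\big)\le e^{-s^2/100}.$$
More than $k$ copies are selected with probability at most $e^{-k^2/400}\le\delta/2$. In that case, or if none is selected, we return an arbitrary index. Also, with probability at least $1-\delta/2$,
$$\sum_{\rm selected}\langle z_t,\theta\rangle\le-50R\sqrt{\log(1/\delta)}+10\sqrt2R\sqrt{\log(2/\delta)}<0.\qquad\square$$

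Run $w_{t+1}=\Pi(w_t-\eta r_t)$ with $w_0=0$ and $r_t=\nabla f(w_t)$. Let $V=\frac1T\sum_{t<T}\|r_t\|^2$. Expanding $\|w_t-\eta r_t-v\|^2$ and telescoping gives
$$\frac1T\sum_{t<T}\Delta_v(w_t)\le\frac{R^2}{2\eta T}+\frac{\eta V}2.\tag{3}$$

For (a), take $\eta=R/(G\sqrt T)$ and apply Lemma 5.1 with $D=G$ and $\varepsilon_0=GR/\sqrt T$. Using only $k$ iterates and returning them all gives the exact bound $GR/\sqrt k$.

For (b), take $\eta=R/(2A\sqrt T)\le1/(2L)$. We have $\|r_t\|^2\le2L(H+\Delta_v(w_t))$, so (3) gives
$$V\le2LH+\frac{LR^2}{\eta T}+\eta LV\le4A^2+\frac V2.$$
Hence $V\le8A^2$, and the right side of (3) is at most $\varepsilon_0=3AR/\sqrt T$. Lemma 5.1 with $D=3A$ gives error $\varepsilon_0+600AR\Lambda$.

Alternatively, return $k$ independent uniform iterates. Since $g\ge0$, Markov's inequality shows that all of them have $g>\delta^{-1/k}(h(v)+\varepsilon_0)$ with probability at most $\delta$. Otherwise the error is at most $\varepsilon_0+\kappa(H+\varepsilon_0)\le\varepsilon_0+4\kappa A^2/L$. The better of the two rules gives the upper bound in (b). $\square$

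### 5.2 A Convex Function with Hidden Kinks

Fix $m\ge2$ and $\gamma\in(0,1/10]$, and let $n=16T$. Write $w=(x,y)\in\mathbb R^n\times\mathbb R^m$. We use the linear forms
$$\ell_{i,\pm}(w)=\mp x_i\quad(i\le n),\qquad\ell_j(w)=\bar y-y_j\quad(j\le m).$$
For each of these $2n+m$ labels $\alpha$, draw an independent polynomial $P_\alpha$ of degree $4T$ with i.i.d. $N(0,\sigma^2)$ coefficients. Put
$$q_\alpha(t)=P_\alpha(\tanh t),\qquad\phi_\alpha(t)=t+\gamma\sqrt{1+t^2}+q_\alpha(t).$$

Call the draw *tame* if $|q_\alpha|\le\gamma$, $|q_\alpha'|\le\gamma$ and $|q_\alpha''(t)|\le\gamma(1+t^2)^{-3/2}$ everywhere, for every $\alpha$. Powers of $\tanh$ are bounded and their derivatives decay exponentially. We can therefore fix $\sigma>0$ so that the draw is tame with probability at least $0.99$. For a tame draw, each $\phi_\alpha$ is convex, with $|\phi_\alpha'-1|\le2\gamma$, $\phi_\alpha(t)\ge t$ and $\phi_\alpha(0)\le2\gamma$.

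For $0<\xi\le\gamma$, let $\operatorname{smax}(z)=\mathbb E\max_j(z_j+W_j)$, where the $W_j$ are i.i.d. with a symmetric $C^\infty$ density supported in $[-\xi/2,\xi/2]$. This function is convex and $C^\infty$, and its gradient is a probability vector. It lies between $\max z$ and $\max z+\xi$. It equals $\max z$ wherever the largest entry leads by more than $\xi$.

Draw independent uniform signs $s\in\{\pm1\}^n$ and define
$$M_1(w)=\operatorname{smax}\big(\phi_{i,s_i}(-s_ix_i)\big)_{i\le n},\qquad M_2(w)=\operatorname{smax}\big(\phi_j(\bar y-y_j)\big)_{j\le m}.$$
For a tame draw, these functions have two properties.

- **(P1)** Both are convex and $C^\infty$, both are at most $3\gamma$ at the origin, and $M_2\ge0$.
- **(P2)** Up to factors in $[1-2\gamma,1+2\gamma]$, the gradient $\nabla M_1$ is a convex combination of the vectors $(-s_ie_i,0)$, and $\nabla M_2$ is a convex combination of the vectors $(0,\mathbf 1/m-e_j)$.

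**Lemma 5.2 (Hidden kinks).** *Fix an algorithm and a $C^\infty$ function $J:\mathbb R^2\to\mathbb R$. There is $\xi\in(0,\gamma]$ such that the following holds with probability at least $0.9$ when the algorithm runs on $J(M_1,M_2)$. The draw is tame, and at every output $w$ we have $M_1(w)\ge0$ and the combination for $\nabla M_2(w)$ uses a single index $j(w)$.*

*Proof.* Treat the outputs as further queries, so that there are at most $2T$ queries. We first study an *ideal run*, in which $\operatorname{smax}$ is replaced by the exact maximum. Gradients are computed from the maximizing entry, with ties broken by a fixed order of the labels.

*Step 1: almost surely there are no ties.* Condition on $s$ and on the random seed of the algorithm. At each query $w$, reveal $\phi_\alpha(\ell_\alpha(w))$ and $\phi_\alpha'(\ell_\alpha(w))$ for every label, one number at a time. These numbers determine the answer. They are adaptively chosen linear measurements of the Gaussian coefficients. At each stage, the coefficients therefore have the Gaussian law conditioned on the linear equations revealed so far.

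Suppose that the argument $t$ is new for the label $\alpha$, whose earlier arguments are $t_1,t_2,\dots$. The polynomial $\prod_i(z-\tanh t_i)^2$ has degree at most $4T$. It is annihilated by all earlier measurements of $P_\alpha$, but it is nonzero at $\tanh t$. So $\phi_\alpha(t)$ has positive conditional variance, and almost surely it differs from every value revealed earlier. It follows that, at each query, the values of distinct labels are almost surely distinct.

*Step 2: some sign stays hidden.* Now condition on the polynomials and the seed instead. At each query $w$, scan the labels $(i,\pm)$ in decreasing order of $\phi_{i,\pm}(\mp x_i)$, using the fixed order for ties. Expose $s_i$ on reaching either of its labels, and stop at the first label that agrees with its sign. The exposed signs determine the answer.

Each newly exposed sign ends its scan with probability $1/2$, independently of the past. There are at most $2T$ scans. By Hoeffding's inequality, all $n$ signs are exposed with probability at most
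$$\Pr\big(\mathrm{Bin}(16T,\tfrac12)\le2T\big)\le e^{-4.5T}<0.02.$$
If $s_i$ is never exposed, then every scan stops before both labels $(i,\pm)$. For a tame draw, the maximum in the first block is then at least $|x_i|\ge0$ at every query.

*Step 3: smoothing.* By Step 1, the least difference between two label values at the same query, over the whole ideal run, is almost surely positive. Choose $\xi\le\gamma$ so that this difference exceeds $\xi$ with probability at least $0.99$. On that event, the smoothed and ideal functions agree near every query, so the two runs coincide. The total failure probability is below $0.04$. $\square$

### 5.3 Lower Bounds in Theorem 3.1

Except when proving the exact constant, we may assume that $\delta>0$. The case $\delta=0$ follows by monotonicity on letting $\delta\downarrow0$.

**Lemma 5.3.** *Let $k<b\le m$ and $(m-b)/(b-k)\le\kappa/2$. A uniformly random $b$-element subset of $\{1,\dots,m\}$ contains any given set of at most $k$ indices with probability at least $5\delta/4$.*

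*Proof.* The probability is at least
$$\Big(\frac{b-k}{m-k}\Big)^k\ge\Big(1+\frac\kappa2\Big)^{-k}=\delta\Big(1+\frac\kappa{2+\kappa}\Big)^k\ge\delta\Big(1+\frac{k\kappa}{2+\kappa}\Big).$$
Since $\kappa\ge(\log2)/k$, the last fraction is at least $\log2/(2+\log2)>1/4$. $\square$

**The comparator.** Put $b=4k$, $b'=\lfloor3k\kappa/2\rfloor$ and $m=b+b'$, so that Lemma 5.3 applies. Since $3k\kappa/2>1$, we have $b'\ge3k\kappa/4$, and hence $b/b'\le6/\kappa$.

Let $B$ be a uniform $b$-element subset of $\{1,\dots,m\}$, independent of everything else. Let $\lambda=R/(6\sqrt T)$. For a parameter $0<\mu\le R\Lambda/8$, define
$$v=(\lambda s,\nu),\qquad\nu_j=\begin{cases}\mu,&j\in B,\\-\mu b/b',&j\notin B.\end{cases}$$
The entries of $\nu$ sum to zero, and
$$\|\nu\|^2=\mu^2b(1+b/b')\le\mu^2(4k+24k/\kappa)\le28\mu^2/\Lambda^2.$$
Thus $\|v\|^2\le(16/36+28/64)R^2<R^2$.

**The objective.** Choose $\gamma\le1/10$ with $6\gamma+2\gamma\lambda\le\lambda/4$. Let $\psi$ be a convex $C^\infty$ function that vanishes on $(-\infty,-\lambda/4]$ and has slope one on $[0,\infty)$. For $a>0$, set
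$$M=M_1+M_2,\qquad f=a\,\psi(M),$$
and take $g,h$ from (2). For a tame draw, $f$ is non-negative, convex and $C^\infty$, and $\|\nabla f\|\le2a\psi'(M)$.

By (P1), $\langle\nabla M(w),w\rangle\ge M(w)-6\gamma$. By (P2), $-\langle\nabla M_1,v\rangle\ge(1-2\gamma)\lambda$. Also by (P2), $-\langle\nabla M_2,v\rangle$ is a convex combination of the $\nu_j$ times a factor in $[0.8,1.2]$. Therefore
$$\langle\nabla M(w),w-v\rangle\ge\frac\lambda2-\frac{8\mu}\kappa\qquad\text{whenever }\psi'(M(w))>0.\tag{4}$$
At an output as in Lemma 5.2 we have $M(w)\ge0$, so $\psi'(M(w))=1$. If in addition $j(w)\in B$, the same estimates give
$$\Delta_v(w)\ge a(\lambda+\mu)/2.\tag{5}$$

The run is independent of $B$. By Lemmas 5.2 and 5.3, with probability at least $0.9\cdot5\delta/4>\delta$ the draw is tame and (5) holds at every output. By averaging, some fixed tame draw, signs $s$ and set $B$ give error at least $a(\lambda+\mu)/2$ with probability greater than $\delta$. It remains to choose $a$ and $\mu$ so that the instance belongs to the class.

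**Part (a).** Take $a=G/2$, $\mu=R\Lambda/8$ and $H=0$. Then $\|\nabla f\|\le G$, and the right side of (5) is at least $cGR(T^{-1/2}+\Lambda)$.

**Part (b).** Take $a=A/48$ and $\mu=\min\{R\Lambda/8,\ \kappa a/(4L)\}$. Since $A\ge LR/\sqrt T$,
$$H+\frac{a\lambda}2\ge H+\frac{LR^2}{576T}\ge\frac{4a^2}L,\qquad\frac{8a\mu}\kappa\le\frac{2a^2}L.$$
Using (4) and $0\le\psi'\le1$, we obtain at every point
$$g\ge\psi'(M)\Big(H+\frac{a\lambda}2-\frac{8a\mu}\kappa\Big)\ge\frac{2a^2\psi'(M)}L\ge\frac{\|\nabla f\|^2}{2L}.$$
Also $h(v)=H$, so the instance belongs to the class. Substituting $a$, $\lambda$ and $\mu$ into (5) gives the claimed bound.

**The exact constant.** Let $b=k$, and let $b'\ge1$ and $\gamma\le1/10$ be arbitrary. Take $m=b+b'$, $f=GM_2/(1+2\gamma)$ and $v=(0,\nu)$ with $\mu=R/\sqrt{k+k^2/b'}$. Then $\|\nabla f\|\le G$ and $\|v\|=R$.

With probability at least $0.9/\binom mk>0$, the event of Lemma 5.2 holds and every $j(w)$ lies in $B$. By (P1) and (P2), every output then satisfies
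$$\Delta_v(w)\ge\frac{G\big((1-2\gamma)\mu-3\gamma\big)}{1+2\gamma}.$$
Fix an instance by averaging as before. Letting $\gamma\to0$ and $b'\to\infty$ gives $\mathcal E_{\rm lip}(T,k,0)\ge GR/\sqrt k$. This completes the proof of Theorem 3.1. $\square$

### 5.4 Proof of Theorem 4.1(a)

**Upper bound.** If $\|\nabla f(0)\|\ge6LR$, return $w=-2R\nabla f(0)/\|\nabla f(0)\|$. Its gap is at most $-R\|\nabla f(0)\|+6LR^2\le0$.

Otherwise $\|\nabla f\|\le7LR$ on the ball. If $T=1$, return the origin. If $T\ge2$, take $N=T-1$ steps $w_t=\Pi(w_{t-1}-\nabla f(w_{t-1})/L)$ from $w_0=0$. Each step lowers $f$ by at least $\frac L2\|w_t-w_{t-1}\|^2$, so $\sum_t\|w_t-w_{t-1}\|^2\le14R^2$.

The function $\Phi=\frac L2\|\cdot\|^2-f$ is convex and has a $2L$-Lipschitz gradient. Put $r_t=\nabla\Phi(w_{t-1})-\nabla\Phi(w_t)$. Then $\frac1N\sum_t\|r_t\|\le8LR/\sqrt N$. The optimality condition for the projection says that $\Delta_v(w_t)\le\langle r_t,w_t-v\rangle$. With $D_\Phi(u,w)=\Phi(u)-\Phi(w)-\langle\nabla\Phi(w),u-w\rangle\ge0$, we have
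$$\langle r_t,w_t-v\rangle=D_\Phi(v,w_{t-1})-D_\Phi(v,w_t)-D_\Phi(w_t,w_{t-1}).$$
These terms sum to at most $D_\Phi(v,0)\le LR^2$. Now apply Lemma 5.1 with $\varepsilon_0=LR^2/N$ and $D=8LR/\sqrt N$.

**Lower bound.** Again we may assume that $\delta>0$. We use a coordinatewise monotone variant of the chain in [CDHS20]. Fix $C^\infty$ functions with the following properties.

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,-2]$, has slope $1$ on $[-1,1]$, and is constant on $[2,\infty)$.
- $\zeta$ is convex, has slope $-1$ on $(-\infty,-1]$, and equals $0$ on $[-1/2,\infty)$.
- $\chi$ is nonincreasing, equals $1$ on $[0,2]$, and equals $0$ on $[3,\infty)$.
- $\omega$ is convex, equals $0$ on $[0,3/2]$, and has slope $1$ on $[2,\infty)$.

Let $n=4T$ and $\rho=4\sqrt n$. With the convention $z_0=1$, define
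$$F(z)=\sum_{i=1}^n\big[\zeta(z_i)-\Psi(z_{i-1})\Gamma(z_i)\big].$$
Its partial derivatives are given by
$$-\partial_iF=-\zeta'(z_i)+\Psi(z_{i-1})\Gamma'(z_i)+\Psi'(z_i)\Gamma(z_{i+1}),$$
where the last term is absent for $i=n$. This quantity lies in $[0,C]$ and vanishes when $z_i\ge2$. It is at least one when $i$ is the first index with $z_i<1$. The Hessian of $F$ is tridiagonal with bounded entries.

Let $U\in\mathbb R^{p\times n}$ have uniformly random orthonormal columns $u_1,\dots,u_n$. Writing $z=U^\top w$, set
$$f(w)=\chi(\|w\|/\rho)\,\big(F(z)-12n\big)+n\,\omega(\|w\|/\rho).$$
For $\|w\|\le3\rho$ we have $-Cn\le F(z)\le\|z\|_1\le12n$ and $\|\nabla F\|\le C\rho$. The two radial functions have gradients $O(1/\rho)$ and Hessians $O(1/\rho^2)$. Hence $\|\nabla^2f\|\le C$ and $\|\nabla f\|\le C\rho$ everywhere. Moreover,
$$\nabla f(w)=\chi\,U\nabla F(z)+\tau\,\frac w{\|w\|},\qquad 0\le\tau\le C\rho,$$
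where $\tau=0$ for $\|w\|\le3\rho/2$ and $\tau\ge n/\rho$ for $\|w\|\ge2\rho$.

Let $b=k+\lceil(n-k)/(1+\kappa/2)\rceil$, so that Lemma 5.3 applies with $m=n$. Let $B$ be an independent uniform $b$-element subset of $\{1,\dots,n\}$. Put $\beta=\sqrt{n/b}$ and $v=U(3\cdot\mathbf 1+\beta\mathbf 1_B)$, so that $\|v\|\le\rho$. The signs and supports of the terms in $\nabla f$ give
$$\Delta_v(w)\ge\chi\sum_i|\partial_iF(z)|\,\big(1+\beta\mathbf 1_B(i)\big)+\frac{\tau\rho}2.\tag{6}$$
In particular, $\|\nabla f\|^2\le C\chi\|\nabla F\|_1+C\rho\tau\le C'\Delta_v$ everywhere.

Next we hide the last column of $U$ by the usual random rotation argument. Number the queries and outputs $w^1,w^2,\dots$; there are at most $2T$ of them. Consider a run that answers $w^t$ using only the first $t$ summands of $F$. In this run, $w^t$ depends only on the seed and on $u_1,\dots,u_{t-1}$. Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
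$$\Pr\big(\|w^t\|\le3\rho\text{ and }|\langle u_j,w^t\rangle|\ge1/2\big)\le\frac{36\rho^2}{p-n}.$$
For large $p$, with probability at least $0.9$ none of these events occurs. Near each query, either $\chi$ or all the omitted summands then vanish. So this run is the true run.

On this event, consider an output $w$. If $\|w\|\ge2\rho$, then (6) gives $\Delta_v(w)\ge n/2\ge\beta$. Otherwise $\chi=1$ and $z_n<1/2$, so there is a first index $j(w)$ with $z_{j(w)}<1$. Then (6) gives $\Delta_v(w)\ge\beta$ if $j(w)\in B$.

By Lemma 5.3 and averaging, there are fixed $U$ and $B$ for which all outputs have gap at least $\beta$ with probability greater than $\delta$. Since $b\le2k+2n\delta^{1/k}$,
$$\beta\ge\tfrac12\min\big\{\sqrt{n/k},\ \delta^{-1/(2k)}\big\}.$$

Finally, replace $f$ by $w\mapsto\frac{LR^2}{C\rho^2}f(\rho w/R)$ with $C$ large, replace $v$ by $Rv/\rho$, and use (2) with $H=0$. The new gradient is $L$-Lipschitz and satisfies $\|\nabla f\|^2\le2Lg$. The error is at least $cLR^2\beta/T$. $\square$

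### 5.5 Proof of Theorem 4.1(b)

By rescaling, $e_T=\mathcal E_{\rm sm}(T,1,\delta)/(LR^2)$ does not depend on $L$ or $R$. Part (a) gives $c/T\le e_T\le C/\sqrt T$, so only the lower bound needs to be improved.

We use the following result of Ou, Paudice and Wang [OPW26, Theorem 1]. Fix $d\ge6$, and let $Q=[0,1]^d$ have normal cones $N_Q$. For $F$ with $1$-Lipschitz gradient on $Q$, the *residual* at $x\in Q$ is $\operatorname{dist}(-\nabla F(x),N_Q(x))$. Suppose a randomized algorithm finds residual at most $\varepsilon$ with probability $2/3$ for every such $F$. Then, for all small $\varepsilon$, it needs at least
$$c_d\,\varepsilon^{-2d/(d+4)}\big/\log^{C_d}(e/\varepsilon)$$
value-and-gradient queries. In the rest of this proof, constants may depend on $d$ and $\delta$.

**Removing the constraint.** Given $F$, form the Moreau envelope
$$f_0(w)=\min_{x\in Q}\big\{F(x)+\|x-w\|^2\big\}.$$
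The inner objective is $1$-strongly convex with a $3$-Lipschitz gradient. Its minimizer $x(w)$ is $2$-Lipschitz in $w$, so $\nabla f_0(w)=2(w-x(w))$ is $6$-Lipschitz.

Let $\xi=c/T$ with $c$ small. Projected GD on the inner objective converges linearly from the origin, uniformly in $w$. With $O(\log T)$ queries it returns a point $\tilde x(w)$ within $\xi$ of $x(w)$, whose inner residual is at most $\xi$ and whose inner value $\tilde f_0(w)$ is within $\xi^2$ of $f_0(w)$. The residual of $F$ at $\tilde x(w)$ is then at most $\|\nabla f_0(w)\|+3\xi$.

**Obtaining an exact oracle.** Let $K$ be the centered tensor-product quadratic B-spline. It has compact support and a Lipschitz gradient, and its integer translates reproduce affine functions. Define
$$f(w)=\sum_{z\in\xi\mathbb Z^d}\tilde f_0(z)\,K\big((w-z)/\xi\big).$$
An exact query to $f$ costs $O(\log T)$ queries to $F$.

If we subtract the tangent plane of $f_0$ at $w$, the coefficients that matter near $w$ become $O(\xi^2)$. So $\nabla f$ is $L$-Lipschitz with $L=O(1)$, and $\|\nabla f-\nabla f_0\|=O(\xi)$. We take $c$ small enough that this difference is at most $1/T$. Since $w=x(w)+\nabla f_0(w)/2$,
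$$\langle\nabla f(w),w\rangle\ge\tfrac12\|\nabla f(w)\|^2-(\sqrt d+1)\|\nabla f(w)\|.\tag{7}$$

**A random comparator detects a large gradient.** Fix $\delta'\in(\delta,1/2)$, and let $v$ be uniform on the sphere of radius $R$. For a large enough constant $R$, every nonzero vector $u$ satisfies $-\langle u,v\rangle\ge(\sqrt d+2)\|u\|$ with probability at least $\delta'$. By (7), every fixed $w$ then has $\Delta_v(w)\ge\|\nabla f(w)\|$ with probability at least $\delta'$.

Put $\varepsilon=2e_TLR^2$, and define
$$g=\min\{\Delta_v,2\varepsilon\},\qquad h(u)=\sup_w\{g(w)-\Delta_u(w)\}.$$
By (7), $h$ is finite. Thus $(f,g,h,v)$ is an instance, and $h(v)\le0$.

Run an algorithm that has error at most $\varepsilon$ with probability at least $1-\delta$. Its output $w$ is independent of $v$, so
$$\delta'\,\Pr\big(\|\nabla f(w)\|>\varepsilon\big)\le\Pr\big(\Delta_v(w)>\varepsilon\big)\le\delta.$$
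Repeat the algorithm $O(1)$ times and keep the output with the smallest gradient. With probability at least $2/3$, the point $\tilde x(w)$ has residual $O(e_T+1/T)=O(e_T)$ for $F$.

The procedure uses $O(T\log T)$ queries to $F$. The cited lower bound therefore gives $e_T\ge T^{-1/2-2/d-o(1)}$. Since $d$ is arbitrary, the proof is complete. $\square$

## 6 Additional Related Work

Inequality (3) is the regret bound for online gradient descent [Zin03]. Rates of the form $R\sqrt{LH/T}+LR^2/T$ are familiar from learning with smooth losses [SST10]. An average gap of order $1/T$ for Lipschitz operators follows from the analysis of mirror-prox [Nem04].

The deterministic case of Lemma 5.1 is Maurey's sampling argument [Pis81], whose sharpness for a given set of vectors is studied in [MPVW17]. The randomized case rests on Banaszczyk's theorem [Ban98], in the algorithmic form of [BDGL18]. The idea of using sub-Gaussian vector balancing to compress $T$ points to about $\sqrt T$ appears in kernel thinning [DM24]. Our lower bounds show that these rules remain optimal when the algorithm may choose its own queries and return points that it has never queried.

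Maxima of randomly signed coordinates are a classical source of lower bounds [NY83]. The chain and the random rotation in Section 5.4 follow [WS17, CDHS20]. Kornowski and Shamir [KS22] hide the minimizer of a one-dimensional convex function by a recursive construction, whereas Lemma 5.2 hides every tie among many pieces at once. Section 5.5 uses the Moreau envelope to measure stationarity, as in [DD19], and takes its fixed-dimensional hardness entirely from [OPW26].

Hinder, Sidford and Sohoni [HSS20] give accelerated methods for smooth quasar-convex functions, whose gap dominates a multiple of the excess loss. Taking that multiple of order $1/T$ in their deterministic lower bound already exhibits a $1/T$ barrier for the gap with a full list. Their proxy is observable up to an additive constant, so the question of list size does not arise there.

## 7 Conclusion

We have determined the minimax error for both classes of proxy convex objectives studied by Frei and Gu, jointly in the number of queries, the list size and the confidence. Their rates are optimal for the full list of iterates, and thinning projected GD is an optimal way to shorten that list. The lower bounds concern the framework itself: a particular learning problem may permit cheaper selection through validation or other structure.

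For Lipschitz gradients, our bounds match at high confidence and for long lists, and they match in the exponent for a single output. The rate for lists of intermediate length at constant confidence remains open, already for $k=2$.
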